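# Four or Five Items Suffice: Identifying Score Distributions from Short Rankings under Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional ranking models give each item a random score and are trained on observed orders. We ask when short lists determine the score distributions, up to the common monotone transformation that rankings cannot see. Items are drawn independently with observed features, and ties are broken at random. If the conditional score distributions are complete in the usual statistical sense, five-item rankings identify them among all independent-score models. Four items suffice when the pooled score distribution has no atoms. Both lengths are optimal, and three items fail for every complete family with locally equicontinuous log-densities. Without completeness, suppose that an observer who knows the population can identify any new item with a square-integrable quantile density from lists of length $L$. Then lists of length $2L$ identify the population itself. If that observer needs only polynomially many pairwise comparisons, four-item identification is Hölder stable. We also reduce recovery from four-item lists to ordinary regression, with a computable bound on the error of the reduction. As a consequence, minimizing the population Monotonic Path Likelihood loss recovers complete atomless families from four-item lists, and need not do so from three-item lists.

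## 1 Introduction

Learning to rank with score distributions rests on the hope that observed orders reveal more than one number per item. Recent objectives make such models trainable. The Full-Order Bound optimizes a lower bound on the probability of an order (Tang et al., 2026). Monotonic Path Likelihood (MPL) evaluates strict orders exactly on a grid and allows arbitrary distribution shapes (Anonymous, 2027). The MPL paper reports recovering multimodal structure from six-item lists, but cautions that rankings alone do not determine shapes.

There are good reasons for this caution. Applying one increasing map to all scores changes no ranking, and the ambiguity can be much worse. The ranking law of finitely many items can always be reproduced by finitely supported scores (Babson et al., 2026). With two item types, different populations can agree on all rankings of any prescribed length: take two words with equal subsequence counts (Manvel et al., 1991) and lay their letters along the score axis. Guarantees for very short lists have therefore placed both the truth and its competitors in a restricted family (Yellott, 1977; Cherapanamjeri et al., 2025). They do not cover an unrestricted distribution head.

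We show that variety among the items can replace restrictions on shape. A weighted comparison with a random item measures some function of an item's position in the population. That function is unknown, because the population is unknown. However, comparing one item with three others lets us test whether it equals a prescribed function. The rankings can therefore calibrate their own scale. For lists of independent, identically distributed items, we prove the following.

- **Sharp identification thresholds.** Under completeness, five items suffice, and four suffice without atoms. Neither number can be lowered. No condition is placed on the competing score distributions.
- **A doubling theorem.** For any population, not knowing the population at most doubles the list length needed to identify new items with square-integrable quantile densities.
- **Stability and recovery.** Four-item lists give polynomial error bounds whenever an informed observer has polynomial sample complexity from pairs. Two quadratic programs reduce recovery to regression.
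- **A recovery criterion for MPL.** At any length of at least three, every risk-minimizing sequence recovers the distributions exactly when that length identifies them.

## 2 Related Work

**Identification of random utilities.** Yellott (1977) showed that Luce's choice probabilities on triples single out Gumbel noise among location families. Cherapanamjeri et al. (2025) identify correlated Gaussian utilities from triples. Nonparametric results in econometrics typically use structure in how regressors enter utility (Matzkin, 1993). We use completeness instead, a condition familiar from instrumental variables (Newey & Powell, 2003). Turvey (2026) determines the dimension of the set of ranking laws of finitely many independent scores.

**Path signatures.** Ordering probabilities are iterated integrals of the path formed by the item CDFs. All such integrals together determine a path up to reparametrization and retracing (Hambly & Lyons, 2010), and the inversion method of Chang et al. (2017) uses increasing orders. Pfeffer et al. (2019) recover paths from order three within a known finite dictionary. Our path may have infinitely many coordinates, and no dictionary is given. Our three-item counterexample adapts retracing so that CDFs remain monotone.

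**Observable squares.** Expressing a squared discrepancy through pattern frequencies is an old idea in rank statistics (Lehmann, 1951) and a standard tool for finite forcibility (Lovász & Szegedy, 2011). Four-point patterns force the uniform permuton (Král' & Pikhurko, 2013). Hàn et al. (2021) force piecewise polynomial word limits, using patterns whose length depends on the pieces. We borrow this tool and obtain lengths that do not depend on the shapes being identified. Our quantitative arguments also use Chebyshev moments (see Musco et al., 2025) and a standard duality between approximation and testing (Donoho & Liu, 1991).

## 3 Method

### 3.1 Populations and the identification target

An item is a pair $(X,Z)$, with input $X\sim\mu$ in a Polish space and real score $Z$. A list consists of $L$ independent items. We observe their inputs and the order $\pi$ of their scores, with ties broken uniformly at random.

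Let $H$ be the pooled CDF of $Z$, and let $V$ be an independent uniform variable. The item's *quantile* is

$$U=H(Z-)+V\,[H(Z)-H(Z-)].$$

It is uniform on $[0,1]$, sorting by quantiles reproduces the observed order, and $Z=H^{-1}(U)$ almost surely. The law of $(X,U)$ therefore specifies all score distributions up to one common nondecreasing map.

A *population* is any law of $(X,U)$ with $X\sim\mu$ and $U$ uniform. We write $P$ for the true population and $Q$ for a competitor, with conditional CDFs $F_x$ and $G_x$. Let $\delta_L=\delta_L(P,Q)$ be the total variation distance between their laws of $(X_{1:L},\pi)$. It is nondecreasing in $L$. With $\|\cdot\|$ denoting the $L^2[0,1]$ norm, the recovery error is

$$D(P,Q)=\mathbb E\,\|F_X-G_X\|^2 .$$

**Definition 3.1 (Identification).** *$P$ is identified at length $L$ if $\delta_L(P,Q)=0$ implies $Q=P$ for every population $Q$.*

**Definition 3.2 (Completeness).** *The score family is complete if every bounded measurable $g$ with $\mathbb E[g(Z)\mid X]=0$ almost surely satisfies $g(Z)=0$ almost surely.*

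Completeness says that each nonconstant bounded function of the score is at least slightly predictable from the input. Section 4.1 gives examples.

### 3.2 Probes on a shared pivot

Call item $0$ the *pivot*. A *probe of order $k$* is a bounded measurable function $w$ of the inputs $X_1,\dots,X_k$ and the relative order of $U_0,\dots,U_k$. Its *response* under $Q$ is

$$w^Q(t)=\mathbb E_Q[w\mid U_0=t].$$

Two responses are the same for every population. The constant probe has response $1$, and $\sigma=\operatorname{sign}(U_0-U_1)$ has response $\tau=2t-1$.

**Lemma 3.3 (Products are observable).** *If $w_1,\dots,w_r$ have orders $k_1,\dots,k_r$ and $L=1+\sum_i k_i$, then*

$$\Big|\int\prod_i w_i^P-\int\prod_i w_i^Q\Big|\le 2\delta_L\prod_i\|w_i\|_\infty .$$

*Proof.* Apply the probes to disjoint groups of items with a shared pivot. Given $U_0$, their values are independent. Each integral is thus the expectation of the same statistic of an $L$-item list, bounded by $\prod_i\|w_i\|_\infty$. □

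The central identity is, for $\lambda>1$,

$$\int(\lambda+t)\Big(w^Q-\frac1{\lambda+t}\Big)^2dt=\int(\lambda+t)(w^Q)^2\,dt-2\int w^Q\,dt+\log\frac{\lambda+1}{\lambda}.\tag{1}$$

For an order-one probe, four-item rankings determine the right side. They therefore reveal how far the unknown response is from the known function $1/(\lambda+t)$.

### 3.3 Identification thresholds

**Theorem 3.4 (Four or five items suffice).** *If the score family is complete, then $P$ is identified at length five. If $H$ is also continuous, then $P$ is identified at length four.*

The proof only compares a pivot with other items. Hence the probabilities of winning in menus of at most five, respectively four, items already suffice.

**Theorem 3.5 (Both lengths are optimal).**

*(a) Suppose the score family is complete and, on some interval of scores, all items have positive densities whose logarithms are equicontinuous. Then $P$ is not identified at length three.*

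*(b) There is a complete family with two inputs and binary scores that is not identified at length four.*

For part (a), we subtract a linear trend from each CDF on a short interval. We then traverse the remainder forward, backward and forward again, and restore the trend. This changes the distributions and preserves all three-item ranking probabilities. Appendices B.2 and B.3 prove the two theorems.

### 3.4 Populations without completeness

A *test list* of length $L$ ranks a new item together with $L-1$ items from $P$. Say that $P$ *resolves new items at length $L$* if, when $P$ is known, the law of a test list determines the new item's quantile density among all square-integrable densities.

**Theorem 3.6 (Doubling).** *A population resolves new items at length $L$ if and only if its responses of order $L-1$ are dense in $L^2[0,1]$. In that case it is identified at length $2L$.*

An observer who does not know $P$ can thus first identify $P$ and then identify the new item. Complete atomless families resolve new items at length two, so Theorem 3.5(a) shows that the factor two is attained. Appendix B.1 gives the proof.

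### 3.5 Stability

Write $\tau=2t-1=\cos\theta$ with $\theta\in[0,\pi]$, and let $p_j(t)=\cos j\theta$ be the shifted Chebyshev polynomials. For integers $k\ge1$ and $K\ge2$, let $\Lambda_k(K)$ be the least integer $\Lambda\ge1$ with the following property: for each $j\le K$, some probe of order $k$ satisfies

$$\|w^P-p_j\|\le K^{-2},\qquad \|w\|_\infty\le\Lambda .\tag{2}$$

Set $\Lambda_k(K)=\infty$ if there is no such integer, and put $\Phi_k(K)=K^2\Lambda_k(K)$. Even an observer who knows the population must pay this cost.

**Proposition 3.7 (Cost with a known population).** *Suppose an estimator knows $P$ and sees $n$ independent test lists of length $k+1$. Suppose that, for every square-integrable quantile density, it estimates the new item's CDF with $L^2$ error less than $K^{-4}/4$ with probability at least $2/3$. Then $n\ge(\Lambda_k(K)-1)/3$.*

**Theorem 3.8 (Stability).** *There is an absolute constant $C$ such that $D(P,Q)\le C/K$ whenever either*

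$$\text{(a)}\quad\delta_{2k+3}\le\Phi_k(K)^{-2}\qquad\text{or}\qquad\text{(b)}\quad\delta_4\le\Phi_1(\Phi_1(K))^{-2},$$

*provided the values of $\Phi$ involved are finite.*

If the informed observer has polynomial sample complexity from pairs, Proposition 3.7 makes $\Lambda_1$ polynomial. Part (b) then bounds $D$ by a constant times a positive power of $\delta_4$.

The proof tests the Chebyshev recurrence. For probes $w=(w_0,\dots,w_K)$, define

$$d_j=w_{j+1}+w_{j-1},\qquad \rho_j^Q=d_j^Q-2\tau w_j^Q,\qquad 1\le j<K.$$

For order-one probes, $\|\rho_j^Q\|^2$ contains the five-item term $\int4\tau^2(w_j^Q)^2$. Since $4\tau^2=2+2p_2$, we can save one item by first finding a probe $a$ whose response is close to $p_2$. For a trilinear form $S$ on order-one probes, set

$$\mathcal A_S(a)=S(a,a,1)-4S(a,\sigma,\sigma)+2S(a,1,1)+\tfrac7{15},$$

$$\mathcal B_S(w,a)=\sum_{j=1}^{K-1}\big[S(d_j,d_j,1)-4S(d_j,w_j,\sigma)+2S(w_j,w_j,1+a)\big].$$

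Four-item rankings determine the form $S_Q(u,v,w)=\int u^Qv^Qw^Q$. Expanding squares and using $\|p_2\|^2=7/15$ gives

$$\|a^Q-p_2\|^2=\mathcal A_{S_Q}(a),\tag{3}$$

$$\sum_{j=1}^{K-1}\|\rho_j^Q\|^2=\mathcal B_{S_Q}(w,a)+2\sum_{j=1}^{K-1}\int(p_2-a^Q)(w_j^Q)^2.\tag{4}$$

Appendix B.4 completes the argument.

### 3.6 Convex recovery

Equations (3) and (4) also give an algorithm. Let $b$ be a measurable feature map into a separable Hilbert space with norm $|\cdot|$, and assume $|b(x)|\le1$. Encode a comparison by

$$\xi=(1,\ \sigma,\ \sigma\,b(X_1)),$$

and identify a vector $w$ with the probe $\langle w,\xi\rangle$. The probes $1$ and $\sigma$ are then unit vectors. Define $\Lambda_b$ and $\Phi_b$ as in (2), using these probes and the norm $|w|$.

**Algorithm 1.** Input: $n$ four-item lists, an integer $K\ge2$, and a failure probability $\zeta$.

1. In each list, compare the first sampled item with the other three. Let $\widehat S$ be the average of $\xi_1\otimes\xi_2\otimes\xi_3$. Put $\varepsilon=\sqrt{27/n}\,\big(1+\sqrt{2\log(1/\zeta)}\big)$.
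2. Minimize $\mathcal A_{\widehat S}(a)+5\varepsilon(1+|a|^2)$. Call the minimizer $\hat a$ and the minimum $\eta^2$.
3. Fix $w_0=1$ and $w_1=\sigma$. Minimize $\mathcal B_{\widehat S}(w,\hat a)+22\eta\sum_{j=0}^K|w_j|^2$. Call the minimizer $\hat w$ and the minimum $r^2$.
4. On fresh pairs, regress $Y_j=\langle\hat w_j,\xi\rangle$ on the pivot's input to obtain $\hat m_j$. Output

$$\widehat F_x(t)=\frac2\pi\sum_{j=1}^K\frac{1-\hat m_j(x)}{j}\sin j\theta.\tag{5}$$

**Theorem 3.9 (Reduction to regression).** *Let $P$ be any population and suppose $\varepsilon\le1$. With probability at least $1-\zeta$, both programs are strongly convex, $|Y_j|\le2rn^{1/8}$, and*

$$\mathbb E\,\|\widehat F_X-F_X\|^2\le\frac2K+K^2r^2+\sum_{j=1}^K\frac{\mathcal R_j}{j^2},$$

*where $\mathcal R_j$ is the excess square loss of $\hat m_j$ for the label $Y_j$. If also $\varepsilon\le\Phi_b(\Phi_b(K))^{-2}$, then $K^2r^2\le446/K$ on the same event.*

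The minimizers lie in the span of $1$, $\sigma$ and the observed vectors $\xi$. Each program is therefore a linear system with $O(nK)$ unknowns. The term $K^2r^2$ is computed from the data, and the bound holds whether or not completeness does. When $\Lambda_b$ is polynomial, polynomially many lists make this term $O(1/K)$. Appendix B.5 gives the proof.

## 4 Results

We now apply the theory to standard score families and to MPL. Appendices B.6 and B.7 contain the proofs.

### 4.1 Score families

**Proposition 4.1.** *The score family is complete in each of the following cases.*

*(a) $Z$ is a function of $X$.*

*(b) $Z$ takes $T$ values, and its conditional mass vectors do not lie almost surely in a proper subspace of $\mathbb R^T$.*

*(c) $H$ has a density. On some set of inputs of positive probability, $Z=m(X)+N$ with independent Gaussian or Gumbel noise $N$, and the support of $m(X)$ on that set has a finite accumulation point.*

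*Moreover, $\Lambda_1$ is polynomially bounded in case (a) when $H$ is continuous, and in the following case.*

*(d) $H$ has a bounded density and finite mean. On some set of inputs of positive probability, $Z=m(X)+N$ with independent integrable noise. Both $|\mathbb Ee^{iyN}|$ and the density of $m(X)$ on that set at $y$ are at least $c(1+|y|)^{-\alpha}$, for constants $c,\alpha>0$.*

In (c) and (d), the remaining items may have any shapes consistent with the condition on $H$, and the learner need not know which items are the regular ones. Case (b) shows that five items identify a full-rank discrete model, however many bins it has.

Consider a Thurstone or Plackett–Luce population whose utilities have bounded, infinite support. It satisfies (c) and the hypothesis of Theorem 3.5(a), so its shortest identifying length is **exactly four**. Thus uniqueness from triples does not survive once competitors may have item-specific shapes.

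### 4.2 Recovery by Monotonic Path Likelihood

A head $q$ assigns each input a distribution on $T$ ordered bins. Its MPL probability $P_{\pi,T}$ is the probability that independently drawn bins increase strictly in the order $\pi$. If $P^\star_\pi$ is the true conditional probability of that order, the excess population risk is

$$\mathcal E_L(q)=\mathbb E\,[\log P^\star_\pi-\log P_{\pi,T}].$$

Let $Q_q$ be the population obtained by taking the drawn bin as the score.

**Corollary 4.2.** *Let $L\ge3$. The infimum of $\mathcal E_L$ over all $T$ and all measurable heads is zero, and the following hold.*

*(a) Every sequence of heads with $\mathcal E_L\to0$ has $D(P,Q_q)\to0$ if and only if $P$ is identified at length $L$.*

*(b) If $L\ge4$ and $\Lambda_1(K)\le BK^\beta$ for all $K\ge2$, then $D(P,Q_q)\le C_{B,\beta}\,\mathcal E_L(q)^{1/(4(\beta+2)^2)}$.*

*(c) At every test length $L'$, $\delta_{L'}(P,Q_q)\le4L'^2\sqrt{D(P,Q_q)}$.*

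For complete atomless families, minimizing the MPL risk at length four therefore recovers the distributions and the ranking law at every fixed length. Under the hypothesis of Theorem 3.5(a), length three admits minimizing sequences with the wrong limit.

## 5 Conclusion

For independently sampled items, completeness makes score distributions identifiable from five-item rankings, and from four-item rankings when there are no atoms. Both thresholds are sharp. More generally, calibrating an unknown population at most doubles the length needed to resolve new items.

We have not shown that the factor two is attained beyond $L=2$. The exponents in our error bounds are small and are not claimed to be optimal. For atomic scores we prove identification and consistency, but no rate. Corollary 4.2 concerns population risk and does not assert that gradient descent minimizes it.

## A Method Details

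Two elementary lemmas convert recurrence residuals into errors between CDFs.

**Lemma A.1 (From moments to CDFs).** *Let $F$ be a CDF on $[0,1]$ with moments $m_j=\int p_j\,dF$. Let $G$ be either a CDF on $[0,1]$ with moments $\hat m_j$, or the sum (5) formed from arbitrary numbers $\hat m_j$. Then*

$$\|F-G\|^2\le\frac1\pi\Big(\frac4K+\sum_{j=1}^K\frac{(m_j-\hat m_j)^2}{j^2}\Big).$$

*Proof.* If $U\sim F$ and $2U-1=\cos\Theta$, then $F(t)=\mathbb P(\Theta\ge\theta)$. Hence $\int_0^\pi F\sin j\theta\,d\theta=(1-m_j)/j$. Apply Parseval's identity and $|dt|\le|d\theta|/2$. In both cases the terms with $j>K$ sum to at most $\sum_{j>K}4/j^2\le4/K$. □

**Lemma A.2 (From residuals to polynomials).** *If $w_0=1$ and $w_1=\sigma$, then*

$$\sum_{j=1}^K\frac{\|w_j^Q-p_j\|^2}{j^2}\le K^2\sum_{j=1}^{K-1}\|\rho_j^Q\|^2 .$$

*Proof.* The errors $e_j=w_j^Q-p_j$ satisfy $e_0=e_1=0$ and $e_{j+1}=2\tau e_j-e_{j-1}+\rho_j^Q$. By induction,

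$$e_j=\sum_{i=1}^{j-1}\frac{\sin((j-i)\theta)}{\sin\theta}\,\rho_i^Q .$$

Each coefficient has absolute value at most $j$. Cauchy–Schwarz gives $\|e_j\|^2\le j^3\sum_i\|\rho_i^Q\|^2$. Divide by $j^2$ and sum. □

## B Supplementary Proofs

We first prove identification and its sharpness, then the quantitative results, and finally the applications.

### B.1 Doubling

*Proof of Theorem 3.6.* Put $k=L-1$. The bounded statistics of a test list are exactly the probes of order $k$. If the new item has density $f$, the expectation of a probe is $\int fw^P$. Dense responses therefore determine $f$.

Conversely, suppose a nonzero $\chi\in L^2$ is orthogonal to all these responses. Then $\int\chi=0$. The positive and negative parts of $\chi$, normalized by their common integral, are distinct densities with the same test-list law.

Now assume density, and suppose $\delta_{2k+2}(P,Q)=0$. Fix $\lambda>1$, put $g(t)=1/(\lambda+t)$, and choose probes of order $k$ with $w_n^P\to g$ in $L^2$. The function $\lambda+t$ is an order-one response common to all populations. By Lemma 3.3, the right side of (1) is the same under $P$ and $Q$. Hence $w_n^Q\to g$ as well.

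For any bounded function $a$ of the input, the statistic $a(X_0)w_n$ has the same expectation under both populations. This says

$$\mathbb E_P[a(X)w_n^P(U)]=\mathbb E_Q[a(X)w_n^Q(U)].$$

Since $U$ is uniform under both, we may pass to the limit:

$$\mathbb E_P\frac{a(X)}{\lambda+U}=\mathbb E_Q\frac{a(X)}{\lambda+U}.$$

Expanding in $1/\lambda$ shows that $\mathbb E[a(X)U^j]$ agrees for every $j\ge0$. Polynomials are dense in $C[0,1]$, so $P=Q$. □

### B.2 Identification under completeness

Call the intervals $(H(z-),H(z))$ *gaps*, and call every other point of $[0,1]$ a *knot*. Every order-one response under $P$ is a constant plus a function

$$\phi_a(t)=\mathbb E_P[a(X)\mathbf 1\{U<t\}]$$

with $a$ bounded. These functions are Lipschitz and affine on each gap.

**Lemma B.1.** *Under completeness, $|t-c|$ is a uniform limit of order-one responses under $P$ for every knot $c$.*

*Proof.* Let $\chi$ be a finite signed measure annihilating these responses, and put $\psi(u)=\chi((u,1])$. By Fubini's theorem, $\mathbb E[a(X)\psi(U)]=\int\phi_a\,d\chi=0$ for every bounded $a$. Thus $\mathbb E[\psi(U)\mid X]=0$.

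The variables $U$ and $X$ are independent given $Z$, so completeness gives $\mathbb E[\psi(U)\mid Z]=0$. For a knot $c$, the event $\{U>c\}$ is almost surely determined by $Z$. Therefore

$$\int(t-c)_+\,d\chi=\mathbb E[\psi(U)\mathbf 1\{U>c\}]=0 .$$

By the Hahn–Banach theorem, $(t-c)_+$ lies in the uniform closure of the responses. So does $|t-c|=2(t-c)_+-(t-c)$. □

*Proof of Theorem 3.4.* If $H$ is continuous, every point is a knot. Lemma B.1 makes the order-one responses dense, and Theorem 3.6 applies with $L=2$.

For general $H$, suppose $\delta_5(P,Q)=0$. Lemma 3.3 gives $\|w^P\|=\|w^Q\|$ for order-one probes. Thus $w^P\mapsto w^Q$ is a well-defined linear isometry. Let $\mathcal I$ be its extension to the $L^2$ closure of the responses.

Fix a knot $c$, put $g=|t-c|$, and choose $w_n^P\to g$ uniformly. The function $g^2=(t-c)^2$ is the square of a response common to all populations. Applying Lemma 3.3 to products of four responses gives

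$$\int\big((w_n^Q)^2-g^2\big)^2=\int\big((w_n^P)^2-g^2\big)^2\longrightarrow0 .$$

Since $(|v|-g)^2\le|v^2-g^2|$ pointwise, $|w_n^Q|\to g$ in $L^2$. Also $\int w_n^Q=\int w_n^P\to\int g$, so $\int(|w_n^Q|-w_n^Q)\to0$. Hence $w_n^Q\to g$ in $L^1$. Its $L^2$ limit is $\mathcal Ig$, so $\mathcal Ig=g$.

It follows that $\mathcal I$ fixes every continuous piecewise linear function whose breakpoints are knots. For any $\epsilon>0$, we can choose finitely many knots, including $0$ and $1$, so that consecutive ones either are within $\epsilon$ or bound a gap. Interpolation at these knots approximates $\phi_a$ uniformly. Thus $\mathcal I\phi_a=\phi_a$ for every $a$. This says that $\mathbb E[a(X)\mathbf 1\{U<t\}]$ agrees under $P$ and $Q$, so $P=Q$. □

### B.3 Sharpness

*Proof of Theorem 3.5(a).* Choose a score interval on which each density varies by a factor of at most $\sqrt{4/3}$. The pooled density has the same property. On the corresponding quantile interval $I$, the density $f_x=F_x'$ is the ratio of these two densities. Therefore

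$$\sup_I f_x\le\tfrac43\inf_I f_x.\tag{6}$$

We modify the CDFs only on $I$, which we reparametrize as $[0,1]$.

**Construction.** Let $h$ be the piecewise linear map with values $0,1,0,1$ at $0,\frac13,\frac23,1$. The preimages of $u$ are $u/3$, $(2-u)/3$ and $(2+u)/3$. Substitution on the three pieces gives, for bounded $g$ and affine $\ell$,

$$\int g\circ h=\int g,\qquad\int t\,(g\circ h)=\int\frac{t+4}{9}\,g,\qquad\int\ell\,(g\circ h)\,h'=\int\ell g.\tag{7}$$

Decompose a Lipschitz function as $\phi=\ell+\phi_0$, where $\ell$ is affine and the *remainder* $\phi_0$ is orthogonal to affine functions. Define

$$\mathcal T\phi=\ell+\phi_0\circ h .$$

This linear map fixes affine functions and endpoint values. By the first two identities in (7), $\phi_0\circ h$ is again orthogonal to affine functions. Put $G_x=\mathcal TF_x$ on $I$ and $G_x=F_x$ elsewhere.

**The functions $G_x$ define a different population.** The affine part of $F_x$ has slope $\beta_x=\int6t(1-t)f_x$, which is a weighted average of $f_x$. By (6),

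$$G_x'=\beta_x+h'\,(f_x\circ h-\beta_x)\ge\inf f_x-3(\sup f_x-\inf f_x)\ge0 .$$

So $G_x$ is a CDF. The pooled CDF is affine and hence unchanged, so the $G_x$ define a population $Q$.

Composition with $h$ triples total variation. Therefore $G_x=F_x$ only if $F_x$ is affine on $I$. This cannot hold for almost every $x$, by Lemma B.1 with $c$ inside $I$. Hence $Q\ne P$.

**Triples agree.** The law of a three-item list is determined by the expectations

$$\mathbb E\big[a_1(X_1)a_2(X_2)a_3(X_3)\mathbf 1\{U_1<U_2<U_3\}\big]=\int\phi_{a_1}\big(\phi_{a_3}(1)-\phi_{a_3}\big)\,d\phi_{a_2},$$

written on the original quantile scale. Passing to $Q$ applies $\mathcal T$ to each $\phi_a$ on $I$. It therefore suffices to show that $\mathcal T$ preserves $\int_I\phi\psi\,d\chi$. By trilinearity, we may take each function to be affine or a remainder.

- If $\chi$ and at least one of $\phi,\psi$ are remainders, use the third identity in (7).
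- If $\chi$ is affine and both $\phi,\psi$ are remainders, use the first identity.
- If $\chi$ is affine and exactly one of $\phi,\psi$ is a remainder, both integrals vanish by orthogonality.
- If only $\chi$ is a remainder, integrate by parts. Since $(\phi\psi)'$ is affine, only the endpoint terms survive, and they agree.
- If all three are affine, nothing changes.

Thus $\delta_3(P,Q)=0$. □

*Proof of Theorem 3.5(b).* Take equally likely inputs $x=\pm1$ with quantile CDFs

$$t+x\gamma\,\psi(t),\qquad\psi(t)=|\tau|+e(|\tau|)-1,$$

where $e$ is Lipschitz on $[0,1]$ and $e(1)=0$. For fixed $e$, these are CDFs when $\gamma>0$ is small. Let $P$ correspond to $e=0$. It comes from binary scores with $\mathbb P(Z=0\mid x)=\frac12-x\gamma$. The two mass vectors are linearly independent, so the family is complete.

Four-item ordering probabilities are linear combinations of iterated integrals of the planar path $(t,\psi)$. By the shuffle identities and Radford's theorem (1979), every iterated integral of order at most four is a universal polynomial in those indexed by Lyndon words of length at most four. Write $0$ for $t$ and $1$ for $\psi$. These words are

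$$0,\ 1,\ 01,\ 001,\ 011,\ 0001,\ 0011,\ 0111.$$

The first two integrals do not depend on $e$. For $i,j\ge1$, the word $0^i1^j$ has integral $\int t^{i-1}(-\psi)^j\,dt/((i-1)!\,j!)$. It therefore suffices to preserve $\int\tau^i(\psi+1)^j\,dt$ for $i+j\le3$. The terms with odd $i$ vanish by symmetry. With $y=|\tau|$ and integration over $y\in[0,1]$, the remaining conditions are

$$\int e=\int y^2e=\int(2ye+e^2)=\int(3ye^2+e^3)=0.\tag{8}$$

Consider the nonempty affine space of Lipschitz functions $u$ with $u(1)=0$, $\int u=\int y^2u=0$ and $\int yu=1$. For such $u$, the nonzero function $e=-2u/\int u^2$ satisfies the first three conditions of (8). It satisfies the fourth exactly when

$$J(u)=3\int yu^2\int u^2-2\int u^3=0 .$$

Let $z$ be a combination of five equally spaced, disjoint, identical positive Lipschitz bumps with coefficients $1,-4,6,-4,1$. Then $z$ is orthogonal to quadratics and $\int z^3>0$. Put $z_n(y)=n^{2/5}z(n(y-\frac12))$, so that $\int z_n^2\to0$ and $\int z_n^3\to\infty$.

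Fix $u_0$ in the affine space. For large $n$, both $u_0\pm z_n$ belong to it, and $J(u_0\pm z_n)\to\mp\infty$. Hence $J$ vanishes somewhere on the segment between them. This gives a nonzero solution of (8), and thus $Q\ne P$ with $\delta_4(P,Q)=0$. □

### B.4 Stability

*Proof of Proposition 3.7.* Let $\Lambda$ be any integer with $1\le\Lambda<\Lambda_k(K)$. Some $p_j$ with $j\le K$ is at distance at least $K^{-2}$ from the convex set $\{w^P:\|w\|_\infty\le\Lambda\}$. Projection onto the closure of this set gives a unit vector $\chi$ with

$$\int\chi p_j\ge K^{-2}+\Lambda s,\qquad s=\sup_{\|w\|_\infty\le1}\int\chi w^P .$$

In particular $s\le1/\Lambda$ and $|\int\chi|\le s$. The centered function $\chi_0=\chi-\int\chi$ therefore satisfies

$$\int\chi_0p_j\ge K^{-2},\qquad\sup_{\|w\|_\infty\le1}\int\chi_0w^P\le\frac2\Lambda .$$

Its positive and negative parts have a common integral $c\le1/2$. Hence $f_\pm=\chi_0^\pm+1-c$ are square-integrable densities. Their test-list laws are within $1/\Lambda$ in total variation.

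Since $\|p_j'\|_\infty\le2K^2$, integration by parts shows that their CDFs are at least $K^{-4}/2$ apart in $L^2$. The estimator thus distinguishes them with success probability at least $2/3$. This forces $n/\Lambda\ge1/3$. □

*Proof of Theorem 3.8.* Take $k=1$ in case (b), and let $\delta$ be the distance appearing in the hypothesis. Put $\Lambda=\Lambda_k(K)$. In both cases $\delta\Lambda^2\le K^{-4}$. Choose $w_0=1$, $w_1=\sigma$, and $w_2,\dots,w_K$ as in (2). The Chebyshev recurrence gives $\|\rho_j^P\|\le4K^{-2}$. We claim that

$$\sum_{j=1}^{K-1}\|\rho_j^Q\|^2\le58K^{-3}.\tag{9}$$

In case (a), $\rho_j$ is the response of a probe of order $k+1$ bounded by $4\Lambda$. Lemma 3.3 gives $\|\rho_j^Q\|^2\le16K^{-4}+32\Lambda^2\delta$, which proves (9).

In case (b), put $K_*=K^2\Lambda$ and $\Lambda_*=\Lambda_1(K_*)$, so that $\delta\le K_*^{-4}\Lambda_*^{-2}$. Choose an order-one probe $a$ with $\|a^P-p_2\|\le K_*^{-2}$ and $\|a\|_\infty\le\Lambda_*$. Equation (3) and Lemma 3.3 give

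$$\|a^Q-p_2\|^2\le K_*^{-4}+14\Lambda_*^2\delta\le16K_*^{-4}.$$

The final sums in (4), under $P$ and $Q$ together, therefore contribute at most $10K\Lambda^2K_*^{-2}=10K^{-3}$ in absolute value. Lemma 3.3 also gives

$$|\mathcal B_{S_P}(w,a)-\mathcal B_{S_Q}(w,a)|\le32K\Lambda^2\Lambda_*\delta\le32K^{-3}.$$

Adding the bound $16K^{-3}$ for the residuals under $P$ proves (9).

Now let $g_j(x)=\mathbb E_P[w_j\mid X_0=x]-\mathbb E_Q[w_j\mid X_0=x]$. Since $|g_j|\le2\Lambda$,

$$\mathbb Eg_j(X)^2=\mathbb E_P[w_jg_j(X_0)]-\mathbb E_Q[w_jg_j(X_0)]\le4\delta\Lambda^2\le4K^{-4}.$$

The moment difference $\Delta_j(x)=\int p_j\,d(F_x-G_x)$ decomposes as

$$\Delta_j(x)=\int(p_j-w_j^P)\,dF_x+g_j(x)+\int(w_j^Q-p_j)\,dG_x .$$

Jensen's inequality and the uniformity of $U$ yield

$$\mathbb E\Delta_j(X)^2\le15K^{-4}+3\|w_j^Q-p_j\|^2 .$$

By Lemma A.2 and (9), $\sum_{j\le K}\mathbb E\Delta_j^2/j^2\le25K^{-4}+174/K$. Lemma A.1 finishes the proof. □

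### B.5 The recovery algorithm

*Proof of Theorem 3.9.* The tensor $\xi_1\otimes\xi_2\otimes\xi_3$ has mean $S_P$ and Hilbert–Schmidt norm at most $\sqrt{27}$. Thus $\mathbb E\|\widehat S-S_P\|_{\rm HS}\le\sqrt{27/n}$. Changing one list changes this norm by at most $2\sqrt{27}/n$. The bounded differences inequality gives $\|\widehat S-S_P\|_{\rm HS}\le\varepsilon$ with probability at least $1-\zeta$. We work on this event.

By (3),

$$\big|\mathcal A_{\widehat S}(a)-\|a^P-p_2\|^2\big|\le\varepsilon(|a|^2+6|a|)\le4\varepsilon(1+|a|^2).$$

The quadratic part of the first objective is at least $4\varepsilon|a|^2$, so that objective is strongly convex. Moreover,

$$\|\hat a^P-p_2\|^2+\varepsilon(1+|\hat a|^2)\le\eta^2\le\inf_a\big\{\|a^P-p_2\|^2+9\varepsilon(1+|a|^2)\big\}.\tag{10}$$

For any sequence $w$, write $W=\sum_{j=0}^K|w_j|^2$. We have $\sum_j|d_j|^2\le4W$ and $(w_j^P)^2\le3|w_j|^2$. Equation (4) gives

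$$\Big|\mathcal B_{\widehat S}(w,\hat a)-\sum_j\|\rho_j^P\|^2\Big|\le\big[\varepsilon(14+2|\hat a|)+6\eta\big]W\le21\eta W .$$

The last step uses $14+2|\hat a|\le15\sqrt{1+|\hat a|^2}$, equation (10) and $\varepsilon\le1$. The second objective is therefore a positive definite quadratic form, lying between

$$\sum_j\|\rho_j^P\|^2+\eta W\qquad\text{and}\qquad\sum_j\|\rho_j^P\|^2+43\eta W.\tag{11}$$

At $\hat w$, the squared residuals sum to at most $r^2$, and $|\hat w_j|^2\le r^2/\eta$. Since $\eta\ge\sqrt\varepsilon\ge n^{-1/4}$, the bound on $Y_j$ follows.

On a fresh pair, $\mathbb E[Y_j\mid X_0=x]=\int\hat w_j^P\,dF_x$. Hence

$$\mathbb E\Big(\hat m_j(X)-\int p_j\,dF_X\Big)^2\le2\mathcal R_j+2\|\hat w_j^P-p_j\|^2 .$$

Lemmas A.1 and A.2 give the stated error bound.

Finally, put $\Lambda=\Lambda_b(K)$ and $K_*=K^2\Lambda$, and assume $\varepsilon\le\Phi_b(K_*)^{-2}$. Equation (10) gives $\eta^2\le19K_*^{-4}$, so $\eta\le5K^{-4}\Lambda^{-2}$. Evaluating (11) at the probes defining $\Lambda$ yields

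$$r^2\le16K^{-3}+43\eta(K+1)\Lambda^2\le446K^{-3}.\qquad\square$$

### B.6 Score families

*Proof of Proposition 4.1.* Completeness in (a) and (b) is immediate from the definition.

In (c), suppose $\mathbb E[g(Z)\mid X]=0$. The function $m\mapsto\mathbb Eg(m+N)$ is real analytic and vanishes on a set with an accumulation point, so it vanishes everywhere. For standardized noise it equals, up to a positive factor,

$$\int g(z)e^{-z^2/2}e^{mz}\,dz\qquad\text{or}\qquad\int_0^\infty g(-\log y)\,e^{-e^my}\,dy .$$

Uniqueness of Laplace transforms gives $g=0$ almost everywhere. Since $H$ has a density, $g(Z)=0$ almost surely.

In (a) with $H$ continuous, $U=u(X)$ for some function $u$. The probe $p_j(0)+p_j'(u(X_1))\mathbf 1\{U_1<U_0\}$ has response $p_j$. Thus $\Lambda_1(K)\le1+2K^2$.

For (d), fix $j\le K$ and put $g=p_j\circ H$, so that $|g'|\le2K^2H'$. Take a real Schwartz function $\varphi$ with integral one and compactly supported Fourier transform, and set $\varphi_s=s^{-1}\varphi(\cdot/s)$ for $0<s\le1$. Define $k_s$ by dividing the Fourier transform of $\varphi_s$ by that of $N$.

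The characteristic function of $N$ has a bounded derivative and a polynomial lower bound. Plancherel's theorem therefore bounds $\int(1+y^2)k_s^2$ by a polynomial in $1/s$. By Cauchy–Schwarz, the same holds for $\int(1+|y|)^{1/4}|k_s|$. Since $H$ has a bounded density and finite mean, $u=g'*k_s$ has both $\|u\|_\infty$ and $\int(1+|y|)^{1/4}|u|$ bounded by polynomials in $K$ and $1/s$. By construction,

$$g(-\infty)+\int u(y)\,\mathbb P(y+N<z)\,dy=(g*\varphi_s)(z)=g(z)+O(K^2s),$$

uniformly in $z$. Restricting the integral to $|y|\le R$ adds an error of at most $R^{-1/4}\operatorname{poly}(K,1/s)$.

Let $A$ be the given set of inputs, and let $\nu$ be the density of the measure $\mathbb P(X\in A,\ m(X)\in\cdot)$. At $t=H(z)$, the truncated expression is the response of

$$g(-\infty)+\mathbf 1\{X_1\in A,\ |m(X_1)|\le R,\ U_1<U_0\}\,\frac{u(m(X_1))}{\nu(m(X_1))}.$$

Choose $1/s$ and then $R$ polynomial in $K$ so that the error is at most $K^{-2}$. The lower bound on $\nu$ makes this probe polynomially bounded. □

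### B.7 Consistency of Monotonic Path Likelihood

**Lemma B.2.** *If $P$ is identified at a length $L\ge3$ and $\delta_L(P,Q_n)\to0$, then $D(P,Q_n)\to0$.*

*Proof.* The $Q_n$ have fixed marginals, so they are tight. Every subsequential weak limit is a population, under which ties have probability zero. Its $L$-item law is therefore the weak limit of the corresponding list laws, which is that of $P$. Identification gives $Q_n\to P$ weakly.

Approximating bounded functions of $X$ by bounded continuous ones in $L^1(\mu)$ now shows that $\|w^{Q_n}-w^P\|\to0$ for each order-one probe. This convergence is uniform over $\|w\|_\infty\le1$. Indeed, those responses under $P$ are bounded and $2$-Lipschitz, so they admit finite nets of every radius. Lemma 3.3 transfers the nets to $Q_n$, because

$$\|(w-w')^{Q_n}\|^2\le\|(w-w')^P\|^2+8\delta_3(P,Q_n).$$

Let $\Delta_j$ be the moment difference from Appendix B.4 for $Q_n$, and take $w=\operatorname{sign}(\Delta_j(X_1))\mathbf 1\{U_1<U_0\}$. Integration by parts gives

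$$\mathbb E|\Delta_j|\le\|p_j'\|\,\|w^{Q_n}-w^P\|\to0 .$$

Since $|\Delta_j|\le2$, Lemma A.1 gives $\limsup_nD(P,Q_n)\le4/(\pi K)$ for every $K$. □

*Proof of Corollary 4.2.* Strictly increasing bins imply the observed order. So $P_{\pi,T}$ is at most the probability of $\pi$ under $Q_q$, as in Anonymous (2027, Theorem 3.3). Pinsker's inequality gives

$$\mathcal E_L(q)\ge2\,\delta_L(P,Q_q)^2.\tag{12}$$

To approach zero risk, divide the quantile scale into $T\ge L$ equal bins, with $T$ a power of two. Let $P^0_{\pi,T}$ be the MPL probability for the true bin masses. It increases to $P^\star_\pi$ as $T\to\infty$. Let $q$ mix those masses with the uniform distribution, giving the latter weight $\epsilon$. Then

$$P_{\pi,T}\ge\max\big\{(1-\epsilon)^LP^0_{\pi,T},\ (\epsilon/L)^L\big\}.$$

Bounded convergence gives $\limsup_T\mathcal E_L(q)\le-L\log(1-\epsilon)$. Also $D(P,Q_q)\le\epsilon+1/T$. A diagonal sequence therefore has both risk and recovery error tending to zero.

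(a) If $P$ is identified, apply (12) and Lemma B.2. Otherwise, take $Q\ne P$ with the same list law and apply the preceding construction to $Q$. Its excess risk tends to zero, while its recovery error tends to $D(P,Q)>0$.

(b) We have $\Phi_1(\Phi_1(K))\le B^{\beta+3}K^{(\beta+2)^2}$. Apply Theorem 3.8(b) with $K$ as large as this bound allows, and use $D\le1$ if no $K\ge2$ qualifies. This gives $D\le C_{B,\beta}\,\delta_4^{1/(2(\beta+2)^2)}$. Now use $\delta_4\le\delta_L$ and (12).

(c) Given each input, couple the quantiles $U_i$ under $P$ and $U_i'$ under $Q_q$ monotonically. Then $\mathbb E|U_i-U_i'|=\mathbb E\int|F_X-G_X|\le\sqrt D$. Two items can change order only if

$$|U_i-U_j|\le2\max\{|U_i-U_i'|,\ |U_j-U_j'|\}.$$

Each quantile is uniform and independent of the other item, so this event has probability at most $8\sqrt D$. Sum over the pairs in the list. □
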